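\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sfm}{\mathsf m}
\newcommand{\sfD}{\mathsf D}
\newcommand{\cB}{\mathcal B}
\allowdisplaybreaks

\title{\bf Stability and Convergence Rates for Drifting Models with Learned Generators}
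\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study drifting models in which a parametric generator takes one gradient step on the stop-gradient loss for each fresh minibatch. We prove that a drifting rule is linearly stable at the data law, for all data laws and all generators, if and only if its mean field is conservative and its potential is monotone in the model law. In dimension at least two and with at least two reference samples, no displacement rule with a smooth decreasing radial kernel qualifies. For the Gaussian and Laplace population fields, every positive continuous data density is repelling for some generator, at every bandwidth. In high dimension, both can fail to learn a translation. Conservative rules have a sharp threshold: the kernel $(1+\norm{u}^2)^{-\beta}$ is stable in all dimensions and at all batch sizes exactly when $\beta\le1$. The positive direction is a monotonicity inequality with the absolute constant $1/12$. It yields a local last-iterate Wasserstein rate of order $\sqrt{\log(N+1)/(Nk)}$ after $k$ steps at any batch size $N$, and a global guarantee for generators whose law is affine in the parameter. The constants depend on the dimension only through the conditioning of the generator.
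\end{abstract}

\section{Introduction}

A drifting model~\citep{deng2026} trains a one-step generator $g_\theta$ by pushing its samples along a field $V_{\nu,\mu}=M_\nu-M_\mu$, which compares the data law $\nu$ with the model law $\mu$. For a positive kernel $K_h$, the original displacement field and its conservative alternative are built from
\begin{equation}
 M^{\mathrm{disp}}_\alpha(z)=\frac{\int(y-z)K_h(z-y)\,\alpha(\dd y)}{\int K_h(z-y)\,\alpha(\dd y)},
 \qquad
 M^{\mathrm{cons}}_\alpha=\nabla\log(K_h*\alpha).
 \label{eq:population}
\end{equation}
\citet{bala2026} analyzes both fields when each regression problem is solved exactly, so that the samples move as free particles. The resulting bounds are time-averaged, deteriorate with the dimension, and assume control of reciprocal kernel density estimates (KDEs) or quadrature errors along the trajectory. They favor neither field, and finite-step learned generators are left as an open problem.

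A learned generator does not solve the regression exactly. It takes one gradient step per batch, with mean direction
\begin{equation}
 F(\theta)=\E\big[D_\theta g_\theta(\xi)^\top V_{\nu,\mu_\theta}(g_\theta(\xi))\big],
 \qquad \mu_\theta=\operatorname{Law}(g_\theta(\xi)).
 \label{eq:mean-update}
\end{equation}
Because of the stop-gradient, $F$ need not be the gradient of a loss. Even a parameter that reproduces the data exactly may therefore repel the iterates. We ask which fields rule this out for every generator, and how fast they then learn.

We first characterize these fields (Theorem~\ref{thm:characterization}). They are the conservative fields whose potential is monotone in the model law. This settles the comparison between the two designs for arbitrary generators: conservativeness is necessary, but it is not sufficient. The Laplace displacement field fails because it circulates, and the Gaussian field fails because its potential is not monotone. At the population level, both failures occur for every positive continuous data density and every bandwidth (Theorem~\ref{thm:every-target}). For some targets, minibatch training almost surely fails to learn a single shift parameter (Theorem~\ref{thm:translation}).

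We then show that a normalized rule with the required property exists. For the Cauchy kernel and its heavier-tailed relatives, the expected logarithm of a minibatch KDE is monotone in the sampled law, uniformly in the dimension, bandwidth, and batch size (Theorem~\ref{thm:monotone}). No radial kernel with faster than inverse-square decay has this property (Theorem~\ref{thm:tails}). The self-interaction, which is an error term in the entropy identity of \citet{bala2026}, is what makes our finite-batch proof work. Section~\ref{sec:rates} turns the inequality into distributional convergence rates for the stochastic iteration, with no density, reciprocal-KDE, or quadrature assumption. All proofs are in the appendices.

\paragraph{Related work.}
The conservative field appears in \citet{weber2023}, \citet{franz2026}, \citet{esteban2026}, and \citet{bala2026}. \citet{franz2026} identify the Gaussian as the only radial kernel with a conservative displacement field, and we use a finite-batch form of this fact. \citet{lee2026} prove identifiability of the Gaussian and Laplace population fields. \citet{turan2026} linearize the population flow, and \citet{stephanovitch2026} obtain fixed-bandwidth lower bounds and local exponential convergence for a multiscale flow. These convergence analyses concern freely moving samples. \citet{zhang2026} expand the bias of the minibatch field in powers of $1/N$, and \citet{chen2026} measure the gap between the prescribed motion and the motion realized by one optimizer step.

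Our stability question follows the local analysis of adversarial training by \citet{nagarajan2017} and \citet{mescheder2018}. The counterexamples play the role that the example of \citet{baird1995} plays for temporal-difference learning. Monotonicity is meant in the sense of \citet{lasry2007}. It is immediate for the unnormalized fields of maximum mean discrepancy (MMD) training~\citep{gretton2012,li2015}, so the difficulty lies in the normalization. Two ideas in the proof come from function theory. The multiplier bound \eqref{eq:multiplier} is a standard feature of complete Pick kernels~\citep{agler2002}, and the deformation in Lemma~\ref{lem:fixed-batch} is modeled on the Loewner-chain approach to Grunsky's inequality (see \citealp{pommerenke1975}, for background).

\section{Learned Generators: Set-up and Assumptions}
\label{sec:setup}

Probability measures on $\R^d$ are assumed to have a finite first moment. The kernel $K$ is positive, even, and continuous, with $K(0)=1$, and $K_h(u)=K(u/h)$. It need not be integrable. The Gaussian and Laplace kernels are $e^{-\norm u^2/2}$ and $e^{-\norm u}$.

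A \emph{rule} of batch size $N$ is a function $\sfm(z;y_1,\ldots,y_N)\in\R^d$ that is symmetric in the $y_j$. The displacement and conservative rules are
\begin{equation}
 \sfm^{\mathrm{disp}}(z;y)=\frac{\sum_j(y_j-z)K_h(z-y_j)}{\sum_jK_h(z-y_j)},\qquad
 \sfm^{\mathrm{cons}}(z;y)=\nabla_z\log\Big\{1+\sum_jK_h(z-y_j)\Big\}.
 \label{eq:rules}
\end{equation}
Each iteration draws independent latents $\xi_0,\ldots,\xi_N$ and data $Y=(Y_1,\ldots,Y_N)\sim\nu^{\otimes N}$. Write $X_i=g_\theta(\xi_i)$, and let $X_{-i}$ list the other $N$ generated points. One gradient step on the stop-gradient regression loss is
\begin{equation}
 \theta_{k+1}=\theta_k+\eta_k\widehat F(\theta_k),\qquad
 \widehat F(\theta)=\frac1{N+1}\sum_{i=0}^ND_\theta g_\theta(\xi_i)^\top\{\sfm(X_i;Y)-\sfm(X_i;X_{-i})\}.
 \label{eq:sgd}
\end{equation}
The model terms agree with those of \citet{bala2026}: the displacement is self-masked, and $\sfm^{\mathrm{cons}}(X_i;X_{-i})$ is the KDE score of the whole generated batch. We keep the self-interaction $K_h(0)=1$ in the conservative data term as well, so that both terms use the same rule.

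Set $M_\alpha(z)=\int\sfm(z;y)\,\alpha^{\otimes N}(\dd y)$ and $V_{\nu,\mu}=M_\nu-M_\mu$. Then $\E\widehat F=F$, with $F$ as in \eqref{eq:mean-update}, and $F(\theta)=0$ whenever $\mu_\theta=\nu$. The value $N=\infty$ refers to the population fields \eqref{eq:population}, with $\widehat F=F$.

\begin{assumption}[Smooth rule]
\label{ass:rule}
Either $N<\infty$ and $\sfm$ is $C^1$, or $N=\infty$ and $M_\alpha=(A*\alpha)/(K_h*\alpha)$, where $A:\R^d\to\R^d$ and $K$ are $C^1$.
\end{assumption}

\begin{definition}[Generator stability]
\label{def:stable}
A smooth rule is \emph{generator-stable} on $\R^d$ if the following holds. For every generator that has finitely many latent values and is $C^1$ in $\theta$, and for every $\theta_*$, the Jacobian $DF(\theta_*)$ for the data law $\nu=\mu_{\theta_*}$ has no eigenvalue with positive real part.
\end{definition}

This is a weak requirement. It concerns only finite data sets that the generator fits exactly, and it excludes only exponential repulsion.

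\section{A Characterization of Stable Drifting Rules}
\label{sec:characterization}

\begin{theorem}[Stability, conservativeness, and monotonicity]
\label{thm:characterization}
Under Assumption~\ref{ass:rule}, a rule is generator-stable if and only if, for all finitely supported $\mu$ and $\nu$, there is a $C^1$ function $U_{\mu,\nu}$ such that
\begin{equation}
 V_{\nu,\mu}=-\nabla U_{\mu,\nu}
 \qquad\text{and}\qquad
 \int U_{\mu,\nu}\dd(\mu-\nu)\ge0.
 \label{eq:criterion}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:characterization}. A single parameter can move mass quickly around a closed loop while changing the law slowly elsewhere. Motion around the loop leaves the law, and hence the field, unchanged. Any circulation created by the slow change nevertheless pushes on the parameter, and the orientation of the loop decides the sign of this push.

\paragraph{Relation to the entropy identity.}
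For the translation family $g_\theta(\xi)=\xi+\theta$, with $\xi\sim\nu$, the conservative population field gives
\begin{equation}
 DF(0)=\int D^2\log(K_h*\nu)\dd\nu .
 \label{eq:stein}
\end{equation}
For an empirical measure, minus the trace of \eqref{eq:stein} is the second-order model term of the Stein drift in the entropy identity of \citet{bala2026}. The quadrature step there replaces the outer measure by its KDE, which turns \eqref{eq:stein} into minus a Fisher information matrix. The results below show that this quadrature error can reverse the sign of an eigenvalue for the Gaussian kernel, and that it never does so for the Cauchy kernel.

\section{Instability of Displacement Drifting}
\label{sec:instability}

\begin{theorem}[No smooth displacement rule is stable]
\label{thm:no-displacement}
Let $K(u)=\chi(\norm u^2)$, with $\chi$ strictly decreasing and $C^1$ on $[0,\infty)$. For every $d\ge2$, $h>0$, and $2\le N\le\infty$, the displacement rule is not generator-stable.
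\end{theorem}

The cusp of the Laplace kernel places it outside Assumption~\ref{ass:rule}. The next two results treat it directly. The first shows that instability does not require an irregular target or a poorly chosen bandwidth.

\begin{theorem}[Instability at every positive density]
\label{thm:every-target}
Let $d\ge2$ and $h>0$, and let $\nu$ have a positive continuous density on $\R^d$. For each of the Gaussian and Laplace population displacement fields, there is a continuous, compactly supported $v:\R^d\to\R^d$ such that the generator
\[
 g_\theta(\xi)=\xi+\theta v(\xi),\qquad \xi\sim\nu,\quad\theta\in\R,
\]
satisfies $\mu_0=\nu$ and $F'(0)>0$. If the density is smooth, so is $v$.
\end{theorem}

This includes standard Gaussian data. The second result shows that instability does not require an unusual generator either.

\begin{theorem}[Failure to learn a translation]
\label{thm:translation}
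There is an integer $d_0$ such that, for every $d\ge d_0$ and $h>0$, some compactly supported $\nu$ has the following property. Let $g_\theta(\xi)=\xi+\theta e_1$, with $\xi\sim\nu$. For the Gaussian and Laplace displacement rules and every $2\le N\le\infty$,
\begin{equation}
 \theta F(\theta)\ge\theta^2
 \label{eq:repulsion}
\end{equation}
on a neighborhood of $0$ that does not depend on $N$. If $N<\infty$ and $\eta_k=c/(k+k_0)$ with $c,k_0>0$, then $\Prob(\theta_k\to0)=0$ from every initial parameter.
\end{theorem}

The target puts half of its mass on two poles and half on an equatorial sphere. In high dimension, a point of the sphere is closer to both poles than to almost every other point of the sphere. A small shift tilts its kernel weights toward one pole, which amplifies the shift. Appendix~\ref{app:instability} proves all three theorems.

\section{Conservative Drifting with the Cauchy Kernel}
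\label{sec:cauchy}

For the conservative rule, $V_{\nu,\mu}=-\nabla(\Phi_\mu-\Phi_\nu)$, where
\[
 \Phi_\alpha(z)=\int\log\Big\{1+\sum_{j=1}^NK_h(z-y_j)\Big\}\,\alpha^{\otimes N}(\dd y)
\]
for finite $N$, and $\Phi_\alpha=\log(K_h*\alpha)$ for $N=\infty$. We say that $K$ is of \emph{Cauchy type} if
\[
 K(x-y)=\frac1{1+\norm{\phi(x)-\phi(y)}^2}
\]
for a continuous map $\phi$ into a Hilbert space. The main examples are
\[
 K^{(\beta)}(u)=(1+\norm u^2)^{-\beta},\qquad 0<\beta\le1.
\]
For $\beta=1$, the map $\phi$ is the identity. For $\beta<1$, the function $(1+s)^\beta-1$ is a positive mixture of the functions $1-e^{-ts}$, and each $1-e^{-t\norm{x-y}^2}$ is a squared Hilbertian distance. Define
\begin{equation}
 \sfD_h(\mu,\nu)^2=\iint\log\{1+K_h(x-y)\}\,(\mu-\nu)(\dd x)\,(\mu-\nu)(\dd y).
 \label{eq:mmd}
\end{equation}
This is a squared MMD. For $K^{(\beta)}$, its kernel is a mixture of Gaussian kernels by \eqref{eq:frullani}, so $\sfD_h$ is a metric.

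\begin{theorem}[Finite-batch monotonicity]
\label{thm:monotone}
Let $K$ be of Cauchy type. For every $d\ge1$, $h>0$, and $1\le N\le\infty$, and all $\mu$ and $\nu$,
\begin{equation}
 \int(\Phi_\mu-\Phi_\nu)\dd(\mu-\nu)\ge\frac1{12}\,\sfD_h(\mu,\nu)^2.
 \label{eq:monotone}
\end{equation}
\end{theorem}

The proof, in Appendix~\ref{app:monotone}, establishes a kernel inequality for each realization of the batch. It never compares the minibatch field with the population field, so it needs no occupancy condition such as $Nh^d\gg1$. For $K^{(\beta)}$, it follows that the mean field vanishes identically only when $\mu=\nu$, even at $N=1$. Since \eqref{eq:monotone} is additive, positive combinations of bandwidths are also monotone.

\begin{theorem}[Inverse-square tails are necessary]
\label{thm:tails}
Let $K(u)=\chi(\norm u^2)$ be $C^2$, with $\chi$ strictly decreasing. Suppose the conservative rule is generator-stable in every dimension, either for $N=\infty$ or for infinitely many finite $N$. Then there is $c>0$ such that $K(u)\ge c/(1+\norm u^2)$ for all $u$.
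\end{theorem}

This excludes the Gaussian kernel and the Laplace companion kernel $(1+\norm u)e^{-\norm u}$, so the sharp normalization of \citet{franz2026} does not make Laplace drifting generator-stable in all dimensions. Theorems~\ref{thm:characterization}, \ref{thm:monotone}, and~\ref{thm:tails} together give the threshold.

\begin{corollary}[Sharp threshold]
For $\beta>0$, the conservative rule with kernel $(1+\norm u^2)^{-\beta}$ is generator-stable in all dimensions and at all batch sizes if and only if $\beta\le1$.
\end{corollary}

\section{Finite-batch Rates for Learned Generators}
\label{sec:rates}

In this section, the rule is conservative with kernel $K^{(\beta)}$, where $0<\beta\le1$, and the latent law is arbitrary. The letters $c$ and $C$ denote positive absolute constants. Set $\varepsilon_N=\log(N+1)/N$ and $\varepsilon_\infty=0$. The first result takes the place of reciprocal-KDE control.

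\begin{proposition}[Dimension-free variance]
\label{prop:variance}
If $\norm{D_\theta g_\theta(\xi)}_{\mathrm{op}}\le Lh$ for all $\xi$ and $W_\infty(\mu_\theta,\nu)\le h$, then $\E\|\widehat F(\theta)-F(\theta)\|^2\le CL^2\varepsilon_N$.
\end{proposition}

\subsection{Last-iterate convergence}

Let $\Theta_*=\{\theta:\mu_\theta=\nu\}$.

\begin{assumption}[Smoothness and conditioning]
\label{ass:generator}
The generator is $C^2$ in $\theta$. There are $\theta_*\in\Theta_*$, $r_0>0$, and $0<\sigma\le L$ such that, for all $\xi$ and all $\norm{\theta-\theta_*}\le2r_0$,
\[
 \norm{D_\theta g_\theta(\xi)}_{\mathrm{op}}\le Lh,\qquad
 \norm{D^2_\theta g_\theta(\xi)}_{\mathrm{op}}\le L^2h,\qquad
 \sfD_h(\mu_\theta,\nu)\ge\sigma\dist(\theta,\Theta_*).
\]
\end{assumption}

The assumption concerns only the model near one parameter. The derivative bounds hold for networks with smooth activations and bounded latents. The last inequality is the usual quadratic-growth condition for the squared MMD, and it allows a manifold of solutions. It holds, for example, when the kernel mean embedding of $\mu_\theta$ has an injective differential at $\theta_*$. This covers the generators of Theorems~\ref{thm:every-target} and~\ref{thm:translation}, for which $\partial_\theta\mu_\theta$ is a nonzero distribution at $\theta=0$.

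\begin{theorem}[Local last-iterate rate]
\label{thm:local}
Under Assumption~\ref{ass:generator}, let $\Lambda=L/\sigma$, $r=\min\{r_0,c/(\Lambda^2L)\}$, and $\Delta_0=\norm{\theta_0-\theta_*}$. Run \eqref{eq:sgd} with any $1\le N\le\infty$ and
\[
 \eta_k=\frac{32}{\sigma^2(k+k_0)},\qquad k_0\ge C\Lambda^4.
\]
Let $\mathcal E$ be the event that $\norm{\theta_k-\theta_*}\le r$ for all $k$. Then
\begin{align}
 \Prob(\mathcal E^c)&\le\frac{C\Lambda^2}{r}\left\{\Delta_0+\frac{\Lambda^2}{L}\sqrt{\frac{\varepsilon_N}{k_0}}\right\},
 \label{eq:exit}\\
 \frac1{h^2}\E\big[W_\infty^2(\mu_{\theta_k},\nu)\one_{\mathcal E}\big]
 &\le\left(\frac{k_0L\Delta_0}{k+k_0}\right)^2+\frac{C\Lambda^4\varepsilon_N}{k+k_0}.
 \label{eq:rate}
\end{align}
On $\mathcal E$, the iterates converge almost surely to a point of $\Theta_*$.
\end{theorem}

The exit probability is small when $\Delta_0$ is small and $k_0$ is large, at any batch size. Neither the bandwidth nor the batch size creates an error floor. Up to a logarithm, the leading term of \eqref{eq:rate} is the parametric rate in the total number $Nk$ of data samples.

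\subsection{Global convergence for affine families}

Let $\Theta$ be compact and convex, with diameter $R$. Suppose that $g_\theta$ is $C^1$ in $\theta$ near $\Theta$, that $\E\sup_{\Theta}\norm{D_\theta g_\theta(\xi)}_{\mathrm{op}}^2\le L^2h^2$, and that $\theta\mapsto\mu_\theta$ is affine on $\Theta$. Moser flows with a trainable output layer~\citep{rozen2021} are an example. Given a smooth positive density $p_0$ and $v_\theta=\sum_l\theta_lv_l$ with $v_l\in C_c^\infty$, the time-one map of $\dot z=v_\theta/(p_0-t\nabla\!\cdot v_\theta)$ sends $p_0$ to $p_0-\nabla\!\cdot v_\theta$ whenever the latter is positive.

\begin{theorem}[Global oracle inequality]
\label{thm:global}
Run \eqref{eq:sgd} with $\eta_k=R/(2L\sqrt T)$, projecting each iterate onto $\Theta$, and let $\bar\theta_T=T^{-1}\sum_{k<T}\theta_k$. For every data law $\nu$, every $\theta_0\in\Theta$, and every $1\le N\le\infty$,
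\[
 \E\,\sfD_h(\mu_{\bar\theta_T},\nu)^2\le\frac{24LR}{\sqrt T}+\frac{24}{h}\inf_{\theta\in\Theta}W_1(\mu_\theta,\nu).
\]
\end{theorem}

The results of this section are proved in Appendix~\ref{app:rates}.

\section{Conclusion and Limitations}

A drifting rule is stable for all generators exactly when it is conservative with a monotone potential. The Gaussian and Laplace displacement fields are unstable for suitable generators, although both identify the data law. Conservative drifting with the Cauchy kernel is stable in every dimension and at every batch size, and its inverse-square tail is the lightest possible. For this rule, minibatch training has distributional guarantees whose constants depend only on the generator and its conditioning.

For general generators, the convergence result is local and assumes that the data law can be represented. The condition number $\Lambda$ can grow with the dimension or the size of the network. We do not prove global convergence for general networks or for the free-particle flow. The negative results construct a generator or a target, so they do not show that a given practical architecture fails, and the growth rate in Theorem~\ref{thm:every-target} may be small. We do not treat the doubly normalized implementation of \citet[Algorithm 2]{deng2026}. Whether Theorem~\ref{thm:monotone} holds at every finite batch size without the self-interaction term remains open.

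\subsection*{AI use statement}
This manuscript, including its proofs, was written by an AI system. It has not been refereed or formally verified.

\clearpage
\appendix

\section{Proof of the Characterization}
\label{app:characterization}

Rescaling space reduces every statement to $h=1$, which we assume throughout the appendices. For a finitely supported $\alpha$, define
\[
 G_\alpha(z,y)=
 \begin{cases}
 N\displaystyle\int\sfm(z;y,y_2,\ldots,y_N)\,\alpha(\dd y_2)\cdots\alpha(\dd y_N),&N<\infty,\\[2mm]
 \{A(z-y)-M_\alpha(z)K(z-y)\}/(K*\alpha)(z),&N=\infty.
 \end{cases}
\]
Direct differentiation gives two identities. If $\alpha=\sum_ip_i\delta_{y_i}$, then $D_{y_i}M_\alpha(z)=p_iD_yG_\alpha(z,y_i)$. If $\alpha_s=\nu+s(\mu-\nu)$, then
\begin{equation}
 M_\mu(z)-M_\nu(z)=\int_0^1\!\int G_{\alpha_s}(z,y)\,(\mu-\nu)(\dd y)\dd s.
 \label{eq:first-variation}
\end{equation}
The matrix $D_yG_\alpha(z,y)$ is jointly continuous in $z$, $y$, and the weights of $\alpha$. For compactly supported $\R^d$-valued measures, set
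\begin{equation}
 \cB_\alpha(J,J')=\iint J(\dd z)^\top D_yG_\alpha(z,y)\,J'(\dd y).
 \label{eq:form}
\end{equation}
Let $\nu=\mu_{\theta_*}$. Since $V_{\nu,\nu}\equiv0$, only the dependence of $V_{\nu,\mu_\theta}$ on the model law contributes to $DF(\theta_*)$. The first identity therefore gives, for every parameter direction $b$,
\begin{equation}
 b^\top DF(\theta_*)b=-\cB_\nu(J,J),\qquad
 J=\E\big[D_\theta g_{\theta_*}(\xi)b\;\delta_{g_{\theta_*}(\xi)}\big].
 \label{eq:jacobian}
\end{equation}

\begin{lemma}[Stability implies positivity]
\label{lem:positive}
If a smooth rule is generator-stable, then $\cB_\alpha(J,J)\ge0$ for every finitely supported $\alpha$ and every compactly supported vector measure $J$.
\end{lemma}

\begin{proof}
First let $J$ be supported on a finite set, and let $\pi$ be the uniform law on that set. Put $\nu=(1-\epsilon)\alpha+\epsilon\pi$ and $g_\theta(\xi)=\xi+\theta(\mathrm dJ/\mathrm d\nu)(\xi)$, with $\xi\sim\nu$ and $\theta\in\R$. Stability and \eqref{eq:jacobian} give $\cB_\nu(J,J)=-F'(0)\ge0$. Let $\epsilon\to0$. A general $J$ is handled by Riemann sums, because the integrand in \eqref{eq:form} is uniformly continuous on compact sets.
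\end{proof}

For an oriented polygonal path $\gamma$, let $J_\gamma$ be its unit tangent times arc length. Then $\int\nabla\varphi\cdot\dd J_\gamma$ is the increment of $\varphi$ along $\gamma$. Weighted sums of segments show that every finitely supported signed measure $f$ of total mass zero admits a compactly supported $J_f$ with
\begin{equation}
 \int\nabla\varphi\cdot\dd J_f=\int\varphi\dd f\qquad\text{for all }\varphi\in C^1.
 \label{eq:current}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:characterization}]
Suppose the rule is generator-stable. For a closed path $\gamma$, we have $\cB_\alpha(\,\cdot\,,J_\gamma)=0$. By Lemma~\ref{lem:positive}, for every $J$ and every real $t$,
\[
 0\le\cB_\alpha(J+tJ_\gamma,J+tJ_\gamma)=\cB_\alpha(J,J)+t\,\cB_\alpha(J_\gamma,J).
\]
Hence $\cB_\alpha(J_\gamma,J)=0$. With $f=\mu-\nu$, equations \eqref{eq:first-variation} and \eqref{eq:current} give
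\[
 \int(M_\mu-M_\nu)\cdot\dd J=\int_0^1\cB_{\alpha_s}(J,J_f)\dd s .
\]
The choice $J=J_\gamma$ shows that the continuous field $M_\mu-M_\nu$ has zero circulation around every closed polygon. It is therefore the gradient of a $C^1$ function $U_{\mu,\nu}$. The choice $J=J_f$ gives $\int U_{\mu,\nu}\dd f\ge0$.

Conversely, assume \eqref{eq:criterion}. Take $b$ and $J$ as in \eqref{eq:jacobian}, and let $U_t$ be the potential for the pair $(\mu_{\theta_*+tb},\nu)$. Locally uniformly in $z$,
\[
 \nabla U_t(z)=t\int D_yG_\nu(z,y)\,J(\dd y)+o(t).
\]
Consequently,
\[
 0\le\E\big[U_t(g_{\theta_*+tb}(\xi))-U_t(g_{\theta_*}(\xi))\big]=t^2\cB_\nu(J,J)+o(t^2).
\]
By \eqref{eq:jacobian}, the symmetric part of $DF(\theta_*)$ is negative semidefinite. Every eigenvalue thus has nonpositive real part.
\end{proof}

\section{Proofs of the Instability Results}
\label{app:instability}

\subsection{The Gaussian and Laplace Population Fields}

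For a population displacement field and an arbitrary $\nu$, write $\rho=K*\nu$ and
\[
 G_\nu(z,y)=K(z-y)\,\frac{y-z-M_\nu(z)}{\rho(z)}.
\]
We define $\cB_\nu$ by \eqref{eq:form}, restricting to smooth vector fields $J,J'$ in the Laplace case.

\begin{lemma}[The Gaussian form is never nonnegative]
\label{lem:gaussian}
For the Gaussian kernel and every $\nu$, there is a smooth, compactly supported $J$ with $\cB_\nu(J,J)<0$.
\end{lemma}

\begin{proof}
Suppose not. By mollification, $\cB_\nu(J,J)\ge0$ for all compactly supported vector measures. Here $G_\nu(z,y)=\nabla_z\{K(z-y)/\rho(z)\}$, so \eqref{eq:current} gives
\[
 0\le2\cB_\nu(J_f,J_f)=\iint K(z-y)\Big\{\frac1{\rho(z)}+\frac1{\rho(y)}\Big\}f(\dd z)f(\dd y)
\]
for every finitely supported $f$ of mass zero. Each finite matrix of this symmetric kernel therefore has at most one negative eigenvalue. Among Hermitian matrices, this property is preserved by limits and by the maps $H\mapsto P^*HP$.

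The function $r(s)=\rho(se_1)$ extends to an entire function. Restrict the kernel to the first coordinate axis and multiply it by $r(s)e^{s^2/2}\,r(t)e^{t^2/2}$. We find that the matrices of
\[
 H(s,t)=e^{s\bar t}\{r(s)+\overline{r(t)}\}=\sum_{m,n\ge0}H_{mn}s^m\bar t^{\,n}
\]
at real points have at most one negative eigenvalue. Limits of difference quotients at zero give the same property for every truncation of $(H_{mn})$. Summing the series gives it for the matrices of $H$ at complex points.

On the real line, $r$ is positive and vanishes at infinity, so it is not a polynomial. By Picard's great theorem, it takes every complex value, with at most one exception, infinitely often. Hence $r(s_1)=r(s_2)=-c$ for some $s_1\ne s_2$ and some $c\in\{1,2\}$. The matrix of $H$ at these points is $-2c(e^{s_i\bar s_j})_{i,j}$. It is negative definite because $e^{|s_1|^2+|s_2|^2}>|e^{s_1\bar s_2}|^2$, a contradiction.
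\end{proof}

\begin{lemma}[The Laplace form is never nonnegative]
\label{lem:laplace}
For the Laplace kernel, $d\ge2$, and every $\nu$ with a density, there is a smooth, compactly supported $J$ with $\cB_\nu(J,J)<0$.
\end{lemma}

\begin{proof}
The derivatives of $K(u)$ and $uK(u)$ are bounded and continuous away from the origin. Since $\nu$ has no atoms, $\rho$ and $M_\nu$ are $C^1$. Also, $G_\nu$ is locally Lipschitz.

Suppose $\cB_\nu(J,J)\ge0$ for all $J\in C_c^\infty$. If $J_0\in C_c^\infty$ is divergence-free, then $\cB_\nu(\,\cdot\,,J_0)=0$. Testing with $J+tJ_0$, as before, gives $\cB_\nu(J_0,J)=0$ for every $J$. Thus $y\mapsto\int J_0(z)\cdot G_\nu(z,y)\dd z$ is constant. It vanishes at infinity, so it is zero. As $J_0$ is arbitrary, $G_\nu(\cdot,y)$ is curl-free for every $y$.

Write $c_y(z)=\{y-z-M_\nu(z)\}/\rho(z)$. For $z\ne y$, dividing the curl of $K(z-y)c_y(z)$ by $K(z-y)$ gives
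\[
 \frac{y-z}{\norm{y-z}}\wedge c_y(z)+\nabla_z\wedge c_y(z)=0 .
\]
Let $y\to z$ from two opposite unit directions $\pm\omega$, and subtract the limits. The second term is continuous in $y$, so $\omega\wedge M_\nu(z)=0$ for every $\omega$. Since $d\ge2$, this forces $M_\nu\equiv0$. However, $\rho M_\nu=\nabla(K^\#*\nu)$ for the companion kernel $K^\#(u)=(1+\norm u)e^{-\norm u}$, because $\nabla K^\#(u)=-uK(u)$. The function $K^\#*\nu$ is positive and integrable, so it cannot be constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every-target}]
Take $J$ from Lemma~\ref{lem:gaussian} or~\ref{lem:laplace}, and let $v$ be $J$ divided by the density of $\nu$. Since $\int G_\nu(z,y)\,\nu(\dd y)=0$,
\[
 V_{\nu,\mu_\theta}(z)=-\frac{\rho(z)}{(K*\mu_\theta)(z)}\int\{G_\nu(z,y+\theta v(y))-G_\nu(z,y)\}\,\nu(\dd y).
\]
Substitute this into \eqref{eq:mean-update} and divide by $\theta$. The function $G_\nu$ is locally Lipschitz and is $C^1$ off the diagonal, which is $\nu\otimes\nu$-null. Dominated convergence gives $F'(0)=-\cB_\nu(J,J)>0$.
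\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:no-displacement}]
Suppose the rule is generator-stable. For $\nu=\frac12(\delta_{ae_1}+\delta_{-ae_1})$ and $\mu=\delta_0$,
\[
 V_{\nu,\mu}(z)=a\,\E\Big[\frac{n_+\lambda(z)-n_-}{n_+\lambda(z)+n_-}\Big]e_1,\qquad
 \lambda(z)=\frac{K(z-ae_1)}{K(z+ae_1)},
\]
where $n_\pm$ count the samples at $\pm ae_1$, and $n_+=n_-=1$ when $N=\infty$. Since $N\ge2$, the expectation is strictly increasing in $\lambda(z)$. By Theorem~\ref{thm:characterization}, the field is a gradient. It is parallel to $e_1$, so it depends only on $z_1$, and the same holds for $\lambda$. Comparing $z=-ae_1+\sqrt s\,e_2$ with $z=-ae_1$ gives $\chi(4a^2+s)=\chi(4a^2)\chi(s)$ for all $a,s>0$. Thus $K$ is Gaussian after rescaling.

For $N=\infty$, Lemma~\ref{lem:gaussian} with $\nu=\delta_0$ now contradicts Lemma~\ref{lem:positive}. For finite $N$, let $\nu$ be uniform on $\{0,\pm ae_1\}$ and let $g_\theta(\xi)=\xi+\theta e_1$, with $\xi\sim\nu$. By the computation in \eqref{eq:covariance} below, $1+F'(0)$ is the expected kernel-weighted variance of the first coordinates of the batch. With probability $3^{-N-1}$, the query is $0$ and the batch is $(ae_1,-ae_1,\ldots,-ae_1)$. The variance is then $4a^2(N-1)/N^2$. Hence $F'(0)>0$ for large $a$, a contradiction.
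\end{proof}

\subsection{The Translation Example}

\begin{proof}[Proof of Theorem~\ref{thm:translation}]
Let $a\ge2$, and let $\varsigma$ be the uniform law on the sphere of radius $2a$ in $e_1^\perp$. Set
\[
 \nu=\tfrac14\delta_{ae_1}+\tfrac14\delta_{-ae_1}+\tfrac12\varsigma,\qquad I=[-1/a,1/a].
\]
Consider a query $z=\xi+te_1$, with $\xi\in\operatorname{supp}\nu$ and $t\in I$. If $\xi$ is a pole, both poles are within $2a+1$ of $z$, and the sphere is at distance at least $\sqrt5a-1$. If $\xi$ is on the sphere, both poles are within $\sqrt5a+1$. In that case, for $Y\sim\varsigma$, we have $\norm{z-Y}\ge\norm{\xi-Y}$. The law of $\norm{\xi-Y}$ does not depend on $\xi$ and concentrates at $\sqrt8a$ as $d\to\infty$. Taking $a$ large and then $d$ large, we obtain for both kernels and all these queries
\begin{equation}
 \int K(z-y)\,\varsigma(\dd y)\le a^{-2}\min_\pm K(z\pm ae_1).
 \label{eq:sphere-small}
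\end{equation}

\emph{The mean update.} Let $N<\infty$. Translation equivariance gives $M_{\mu_\theta}(\xi+\theta e_1)=M_\nu(\xi)$. Let $p_j$ be the normalized kernel weights at $z$, and let $\ell_j=\partial_{z_1}\log K(z-y_j)$. Differentiating the weighted mean gives
\begin{equation}
 F(\theta)=-\theta+\int_0^\theta\E\,\mathcal C(\xi+te_1;Y)\dd t,\qquad
 \mathcal C(z;y)=\sum_{i<j}p_ip_j(y_{i,1}-y_{j,1})(\ell_i-\ell_j).
 \label{eq:covariance}
\end{equation}
Here $\ell_j=y_{j,1}-z_1$ for the Gaussian kernel, and $\ell_j=(y_{j,1}-z_1)/\norm{y_j-z}$ for the Laplace kernel. For $t\in I\setminus\{0\}$, the query is outside $\operatorname{supp}\nu$, so the cusp plays no role.

Let $n_\pm$ count the samples at the two poles, with $n=n_++n_-$. Let $P_\pm$ be their total weights, and let $P_0$ be the total weight of the samples on the sphere. Pairs with equal first coordinates contribute nothing to $\mathcal C$. The pole--sphere pairs contribute at least $-2aP_0\one_{\{n\ge1\}}$. The pairs of opposite poles contribute $2a(\ell_+-\ell_-)P_+P_-$, which is nonnegative. If $\xi$ is on the sphere, then $\ell_+-\ell_-\ge1/\sqrt5$, and the kernel values at the poles have ratio in $[e^{-2},e^2]$. In that case, on $\{n\ge1\}$,
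\[
 P_+P_-\ge e^{-2}(1-P_0)^2\frac{n_+n_-}{n^2}\ge e^{-2}\Big(\frac{n_+n_-}{n^2}-\frac{P_0}2\Big).
\]
Since $n\sim\operatorname{Bin}(N,1/2)$, the bound \eqref{eq:sphere-small} gives, for each query,
\[
 \E[P_0\one_{\{n\ge1\}}]\le\frac2{a^2}\,\E\Big[\frac{N-n}{n+1}\Big]
 =\frac2{a^2}\,2^{-N}\sum_{m=0}^{N-1}\binom N{m+1}\le\frac2{a^2}.
\]
Moreover, $\E[n_+n_-/n^2\mid n]=(1-1/n)/4\ge1/8$ when $n\ge2$, and $\Prob(n\ge2)\ge1/4$. The latent lies on the sphere with probability $1/2$. Therefore
\[
 \E\,\mathcal C(\xi+te_1;Y)\ge\frac{a}{\sqrt5\,e^2}\Big(\frac1{32}-\frac1{a^2}\Big)-\frac4a\ge2
\]
for a sufficiently large absolute constant $a$. This proves \eqref{eq:repulsion} on $I$. The case $N=\infty$ follows from the law of large numbers and bounded convergence.

\emph{The stochastic iteration.} We follow the two-step argument of \citet{pemantle1990}. On $I$, we have $|\widehat F|\le3a$. With probability $4^{-2N-1}$, all data equal $ae_1$ and all latents equal $-ae_1$, in which case $\widehat F\ge a$. Hence $\E\widehat F^2\ge c_N>0$ on $I$. Let $(\mathcal F_k)$ be the filtration of the iterates, and define
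\[
 E_m=\{\theta_k\in I\text{ for all }k\ge m,\ \theta_k\to0\},\qquad
 \alpha_l=\sum_{k\ge l}\eta_k^2,\qquad \delta_l^2=c_N\alpha_l/8.
\]
Take $l\ge m$ so large that $3a\eta_l\le\delta_l\le1/a$, and let $\tau$ be the first $k\ge l$ with $|\theta_k|\ge\delta_l$. For $l\le k<\tau$, we have $|\theta_{k+1}|\le2\delta_l$, and \eqref{eq:repulsion} gives $\E[\theta_{k+1}^2-\theta_k^2\mid\mathcal F_k]\ge c_N\eta_k^2$. Summation yields $c_N\alpha_l\Prob(\tau=\infty\mid\mathcal F_l)\le4\delta_l^2$. Thus $\tau$ is finite with conditional probability at least $1/2$.

Suppose $\theta_\tau\ge\delta_l$; the other sign is symmetric. The martingale with increments $\eta_k(\widehat F-F)(\theta_k)$, started at $\tau$ and stopped when the iterates leave $I$, has variance at most $s=9a^2\alpha_l$. By Doob's inequality for its squared distance from $s/x$, it reaches $(-\infty,-x]$ with probability at most $s/(s+x^2)$. For $x=\delta_l/2$, this equals $1-p$ with $p>0$ independent of $l$. Otherwise, since $F\ge0$ on $I\cap[0,\infty)$, the iterates remain above $\delta_l/2$ for as long as they stay in $I$. Hence $\Prob(E_m\mid\mathcal F_l)\le1-p/2$ for all large $l$. L\'evy's zero--one law gives $\Prob(E_m)=0$, and a union over $m$ completes the proof.
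\end{proof}

\section{Proofs of Monotonicity and the Tail Threshold}
\label{app:monotone}

\subsection{A Multiplier Inequality}

Let $K$ be of Cauchy type and let $N<\infty$. Fix $a_1,\ldots,a_n\in\R^d$, where $n=N-1\ge0$. We add a height coordinate. For $\zeta=(x,s)$ and $\zeta'=(x',s')$ in $\R^d\times[0,\infty)$, set
\[
 \kappa(\zeta,\zeta')=1+\norm{\phi(x)-\phi(x')}^2+s+s'.
\]
Each $e^{-t\kappa}$ is positive semidefinite, being a Gaussian kernel times a rank-one factor. We have
\begin{equation}
 \frac1\kappa=\int_0^\infty\! e^{-t\kappa}\dd t,\qquad
 -\log\kappa=\int_0^\infty\!\frac{e^{-t\kappa}-e^{-t}}t\dd t,\qquad
 \log\Big(1+\frac1\kappa\Big)=\int_0^\infty\! e^{-t\kappa}\,\frac{1-e^{-t}}t\dd t.
 \label{eq:frullani}
\end{equation}
For finitely supported signed measures on $\R^d\times[0,\infty)$, write $\langle f,g\rangle=\iint\kappa^{-1}\dd f\dd g$ and $\norm f^2=\langle f,f\rangle$. Functions act on these measures by multiplication. Define
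\[
 K_j(\zeta)=\frac1{\kappa(\zeta,(a_j,0))},\qquad
 S=1+\sum_{j=1}^nK_j,\qquad w=\frac1S,\qquad Q=\sum_{j=1}^nK_j^2.
\]

\begin{lemma}[Multiplier inequality]
\label{lem:multiplier}
For $0\le\tau\le1$, the function $Z_\tau=S+\tau Qw$ satisfies
\[
 \langle f,f/Z_\tau\rangle\ge\frac{\norm f^2}{10N}
\]
for every finitely supported signed measure $f$.
\end{lemma}

\begin{proof}
Let primes denote evaluation at $\zeta'$, and let $\Gamma_j(\zeta,\zeta')$ be the inner product of $\phi(x)-\phi(a_j)$ and $\phi(x')-\phi(a_j)$. Polarization gives $1/K_j+1/K_j'=\kappa+1+2\Gamma_j$. Therefore
\[
 \frac{K_j+K_j'-K_jK_j'}{\kappa}=K_jK_j'\Big(1+\frac{2\Gamma_j}\kappa\Big),
\]
which is positive semidefinite by the Schur product theorem. Equivalently, $1-K_j$ is a contraction for $\norm\cdot$. It extends to the associated Hilbert space, where its adjoint is also a contraction. Thus $\norm{K_j}_{\mathrm{op}}\le2$ and
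\begin{equation}
 \norm{K_jf}^2\le2\langle f,K_jf\rangle,\qquad
 \norm{K_j^*f}^2\le2\langle f,K_jf\rangle.
 \label{eq:multiplier}
\end{equation}
Put $r(f)^2=\sum_j\langle f,K_jf\rangle$. By \eqref{eq:multiplier} and Cauchy--Schwarz,
\[
 r(f)\le\sqrt{2n}\norm f,\qquad
 \norm{(S-1)f}\le\sqrt{2n}\,r(f),\qquad
 \abs{\langle g,Qf\rangle}\le\sum_j\norm{K_j^*g}\norm{K_jf}\le2r(g)r(f).
\]
The self-interaction, which is the constant term of $S$, enters through
\[
 \norm{wf}^2+r(wf)^2=\langle wf,Swf\rangle=\langle wf,f\rangle\le\norm{wf}\norm f .
\]
This implies $r(wf)\le\norm f/2$. Hence $\abs{\langle g,Qwf\rangle}\le r(g)\norm f$ and $\norm{Qwf}\le\sqrt{2n}\norm f$. It follows that
\[
 E:=\langle f,Z_\tau f\rangle\ge\norm f^2+r(f)^2-r(f)\norm f
 \ge\max\Big\{\tfrac34\norm f^2,\ \tfrac14(\norm f+r(f))^2\Big\}
\]
and
\[
 \norm{Z_\tau f}\le\norm f+\sqrt{2n}\,(r(f)+\norm f)\le\big(\sqrt{4/3}+\sqrt{8n}\big)\sqrt E .
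\]
Since $(\sqrt{4/3}+\sqrt{8n})^2\le(4/3+8)(1+n)\le10N$, we obtain $\norm{Z_\tau f}^2\le10N\langle f,Z_\tau f\rangle$. Replace $f$ by $f/Z_\tau$.
\end{proof}

\subsection{Monotonicity for a Fixed Batch}

\begin{lemma}[Fixed-batch inequality]
\label{lem:fixed-batch}
For every finite signed measure $f$ on $\R^d$,
\[
 \iint\log\Big\{1+\frac{K(x-x')}{1+\sum_{j=1}^nK(x-a_j)}\Big\}f(\dd x)f(\dd x')
 \ge\frac1{12N}\iint\log\{1+K(x-x')\}f(\dd x)f(\dd x').
\]
\end{lemma}

\begin{proof}
Both kernels are bounded and continuous, so we may assume that $f$ is finitely supported. Denote the left side by $\mathcal I$, and write $w_0(x)=w(x,0)$.

\emph{Step 1: lifting the points.} We have $\partial_sK_j=-K_j^2$, so $\partial_sw=Qw^2\ge0$. For $0\le t\le1$, the equation
\[
 s+(1-t)\,w(x,s)=w_0(x)
\]
therefore has a unique solution $s=s_t(x)\ge0$. It satisfies $s_0=0$ and $s_1=w_0$, and implicit differentiation gives
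\[
 \dot s_t(x)=\frac{w}{1+(1-t)Qw^2}(x,s_t(x))=\frac1{Z_{1-t}(x,s_t(x))}.
\]
Let $f_t$ be the image of $f$ under $x\mapsto(x,s_t(x))$. Set $\kappa_t(x,x')=1/K(x-x')+s_t(x)+s_t(x')$. By Lemma~\ref{lem:multiplier},
\[
 \iint\partial_t\log\kappa_t\dd f\dd f=2\langle f_t,f_t/Z_{1-t}\rangle\ge\frac{\norm{f_t}^2}{5N}.
\]
Since $f$ is arbitrary, the kernel $\partial_t\log\kappa_t$ is positive semidefinite. By the Schur product theorem, so is $-\partial_t(\kappa_t^{-1})=\kappa_t^{-1}\partial_t\log\kappa_t$. Thus $\norm{f_t}$ is nonincreasing in $t$, and integration gives
\begin{equation}
 \mathcal G:=\iint\log\frac{\kappa_1}{\kappa_0}\dd f\dd f\ge\frac{\norm{f_1}^2}{5N}.
 \label{eq:grunsky}
\end{equation}

\emph{Step 2: completing the square.} The measure $g=f_0-f_1$ has mass zero, so $\mathcal D:=-\iint\log\kappa\dd g\dd g$ is nonnegative by \eqref{eq:frullani}. Expanding it gives
\[
 \mathcal D=\iint\log\frac{\{\kappa_0+w_0(x)\}\{\kappa_0+w_0(x')\}}{\kappa_0\kappa_1}f(\dd x)f(\dd x').
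\]
The integrand of $\mathcal I$ is $\log\{1+w_0(x)/\kappa_0\}$. Hence $2\mathcal I=\mathcal D+\mathcal G$.

\emph{Step 3: comparing the norms.} Let $\norm\cdot_*$ be the seminorm defined by the kernel $\log(1+1/\kappa)$. Since $(1-e^{-t})/t\le\min\{1,1/t\}$, the representations \eqref{eq:frullani} give $\norm g_*^2\le\mathcal D$ and $\norm{f_1}_*\le\norm{f_1}$. By the triangle inequality, \eqref{eq:grunsky}, and Cauchy--Schwarz,
\[
 \norm{f_0}_*^2\le\big(\sqrt{\mathcal D}+\sqrt{5N\mathcal G}\big)^2\le(1+5N)(\mathcal D+\mathcal G)\le12N\,\mathcal I .
\]
The left side is $\iint\log(1+K)\dd f\dd f$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
Let $N<\infty$, $f=\mu-\nu$, and $\alpha_s=\nu+sf$. Differentiate the product measure in the definition of $\Phi_{\alpha_s}$. Because $f$ has mass zero, we may subtract a term that does not depend on $x'$, and we obtain
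\[
 \frac{\mathrm d}{\mathrm ds}\Phi_{\alpha_s}(x)
 =N\,\E\int\log\Big\{1+\frac{K(x-x')}{1+\sum_{j=1}^{N-1}K(x-a_j)}\Big\}f(\dd x'),
\]
where the $a_j$ are i.i.d. from $\alpha_s$. Integrate against $f(\dd x)$, apply Lemma~\ref{lem:fixed-batch} to each realization, and integrate over $s\in[0,1]$. This proves \eqref{eq:monotone} for finite $N$.

For the limit, the triangle inequality for $\phi$ gives $\log K(u)\ge-C_K(1+\norm u)$. If the $Y_j$ are i.i.d. from $\alpha$, then
\[
 \frac1N\sum_j\log K(z-Y_j)\le\log\frac{1+\sum_jK(z-Y_j)}N\le\log2 .
\]
The middle term converges almost surely to $\log(K*\alpha)(z)$, and the two bounds make it uniformly integrable. Its expectation is $\Phi_\alpha(z)-\log N$, which is bounded by a multiple of $1+\norm z$ uniformly in $N$. Dominated convergence gives \eqref{eq:monotone} for $N=\infty$.
\end{proof}

\subsection{Necessity of Inverse-square Tails}

\begin{proof}[Proof of Theorem~\ref{thm:tails}]
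By Theorem~\ref{thm:characterization}, followed if necessary by $N\to\infty$,
\[
 \int\log\frac{K*\mu}{K*\nu}\dd(\mu-\nu)\ge0
\]
for all finitely supported laws in every dimension. Apply this to $(1-\epsilon)\delta_0+\epsilon\mu$ and $(1-\epsilon)\delta_0+\epsilon\nu$, divide by $\epsilon^2$, and let $\epsilon\to0$. For every finitely supported $f$ of mass zero, we obtain
\begin{equation}
 \iint\frac{K(x-y)}{K(x)}f(\dd x)f(\dd y)\ge0 .
 \label{eq:dirac-test}
\end{equation}

First take $f=\sum_{i=1}^2c_i(\delta_{r_ie_1+e_2}-\delta_{r_ie_1-e_2})$. Set $\tilde\chi(r)=\chi(r^2)-\chi(r^2+4)>0$ and $W_i=1/\chi(1+r_i^2)$. Then \eqref{eq:dirac-test} says that $\sum_{i,j}c_ic_j\tilde\chi(r_i-r_j)(W_i+W_j)\ge0$ for all $c_1,c_2$. The determinant condition is
\[
 \cosh\Big(\frac12\log\frac{W_1}{W_2}\Big)\le\frac{\tilde\chi(0)}{\tilde\chi(r_1-r_2)} .
\]
Since $\tilde\chi$ is even and $C^2$, the right side is $1+O(|r_1-r_2|^2)$ as $r_1-r_2\to0$. Thus $r\mapsto\log\chi(1+r^2)$ is globally Lipschitz. In particular, $\chi(a+b)/\chi(a)\to1$ as $a\to\infty$, for each fixed $b$.

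Next let $f$ be the difference of the uniform laws on $\{\sqrt a\,e_i\}_{i\le m}$ and $\{\sqrt b\,e_{m+i}\}_{i\le m}$ in $\R^{2m}$. Letting $m\to\infty$ in \eqref{eq:dirac-test} gives
\[
 \frac{\chi(2a)}{\chi(a)}+\frac{\chi(2b)}{\chi(b)}\ge\frac{\chi(a+b)}{\chi(a)}+\frac{\chi(a+b)}{\chi(b)}.
\]
With $\lambda=\liminf_{a\to\infty}\chi(2a)/\chi(a)$, it follows that $\chi(2b)/\chi(b)\ge1-\lambda$ for every $b>0$. If $\lambda\le1/2$, then $\chi(2b)\ge\chi(b)/2$ for all $b$. If $\lambda>1/2$, the same inequality holds for large $b$ by the definition of $\lambda$. Iterating it and using the monotonicity of $\chi$ gives $\chi(s)\ge c/(1+s)$.
\end{proof}

\section{Proofs of the Finite-batch Rates}
\label{app:rates}

Let $\ell(u)=\log K(u)=-\beta\log(1+\norm u^2)$, and write $\sfD=\sfD_1$. We have $\norm{\nabla\ell}\le1$, and the operator norms of $D^2\ell$ and $D^3\ell$ are bounded by an absolute constant. The rule is
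\begin{equation}
 \sfm(z;y)=\sum_jp_j(z)\nabla\ell(z-y_j),\qquad
 p_j(z)=\frac{K(z-y_j)}{1+\sum_lK(z-y_l)}.
 \label{eq:softmax}
\end{equation}
It is a convex combination of vectors in the unit ball, one of which is zero. Hence $\norm\sfm\le1$, and deleting $y_j$ changes $\sfm(z;y)$ by at most $2p_j(z)$.

\subsection{Variance of the Minibatch Update}

\begin{lemma}[Column sums]
\label{lem:columns}
For $z_1,\ldots,z_m\in\R^d$, let $P_{ij}=K(z_i-z_j)/\sum_lK(z_i-z_l)$ and $c_j=\sum_iP_{ij}$. Then $\sum_jc_j^2\le4m(1+\log m)$.
\end{lemma}

\begin{proof}
Fix $j$ and rank the points by their distance from $z_j$. If the rank of $z_l$ is at most that of $z_i$, then $\norm{z_i-z_l}\le2\norm{z_i-z_j}$, so $K(z_i-z_l)\ge K(z_i-z_j)/4$. The point of rank $q$ therefore has $P_{ij}\le4/q$. Thus $c_j\le4(1+\log m)$, and the claim follows from $\sum_jc_j=m$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:variance}]
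Let $N<\infty$. We use the Efron--Stein inequality in the following form~\citep[Theorem 3.1]{boucheron2013}, applied to each coordinate. The variance of a function $\widehat F$ of independent variables is at most $\sum_j\E\|\widehat F-\widehat F^{(j)}\|^2$, whenever $\widehat F^{(j)}$ does not depend on the $j$th variable.

For the latent $\xi_j$, remove the $j$th summand of \eqref{eq:sgd} and delete $X_j$ from the others. The change is at most $2L(1+c_j)/(N+1)$, where $c_j$ is the column sum for $X_0,\ldots,X_N$. By Lemma~\ref{lem:columns}, the squares of these changes sum to at most $CL^2\varepsilon_N$.

Deleting $Y_j$ changes $\widehat F$ by at most $2L(N+1)^{-1}\sum_ip_j(X_i)$, where $p_j$ is computed from $Y$. Given $Y$, the expected square of this bound is at most
\[
 4L^2\Big\{\frac1{N+1}\int p_j^2\dd\mu_\theta+\Big(\int p_j\dd\mu_\theta\Big)^2\Big\}.
\]
The first terms sum over $j$ to at most $4L^2/(N+1)$. Since $\norm{\nabla\log p_j}\le2$ and $W_\infty(\mu_\theta,\nu)\le1$, we have $\int p_j\dd\mu_\theta\le e^2\int p_j\dd\nu$. Draw two more data points, and let $P$ and $c_l$ now refer to $Y_1,\ldots,Y_{N+2}$. One extra kernel value at most doubles a denominator in \eqref{eq:softmax}. Exchangeability and Lemma~\ref{lem:columns} therefore give
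\[
 \E\Big(\int p_j\dd\nu\Big)^2\le4\,\E[P_{N+1,j}P_{N+2,j}]
 \le\frac{4\,\E\sum_lc_l^2}{(N+2)(N+1)N}\le\frac{C\varepsilon_N}N.
\]
Summing over $j\le N$ completes the proof.
\end{proof}

\subsection{The Last-iterate Rate}

\begin{lemma}[Local contraction of the mean update]
\label{lem:contraction}
Under Assumption~\ref{ass:generator}, let $\norm{\theta-\theta_*}\le r$, let $\theta'$ be a nearest point of $\Theta_*$, and set $\delta=\norm{\theta-\theta'}$. If the constant $c$ in the definition of $r$ is small enough, then
\[
 W_\infty(\mu_\theta,\nu)\le L\delta\le1,\qquad
 \norm{F(\theta)}\le CL^2\delta,\qquad
 F(\theta)\cdot(\theta-\theta')\le-\frac{\sigma^2\delta^2}{16}.
\]
\end{lemma}

\begin{proof}
The set $\Theta_*$ is closed and $\delta\le r$, so the segment from $\theta'$ to $\theta$ lies within $2r_0$ of $\theta_*$. Coupling through the latent gives $\norm{g_\theta(\xi)-g_{\theta'}(\xi)}\le L\delta\le c$, which is the first claim.

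Consider $\log\{1+\sum_je^{\ell(z-y_j)}\}$ and directions in which $z$ and each $y_j$ move at speed at most one. Its mixed derivatives of order at most three are sums of boundedly many joint cumulants of derivatives of $\ell$, taken under the weights \eqref{eq:softmax} with the remaining weight on the value zero. They are therefore bounded by an absolute constant. The same holds for $N=\infty$, with an integral over the latent in place of the sum. Move each sample along the segment from $g_{\theta'}(\xi)$ to $g_\theta(\xi)$. The potential $U=\Phi_{\mu_\theta}-\Phi_\nu$ then satisfies
\[
 \sup_z\norm{\nabla U(z)}+\sup_z\norm{D^2U(z)}_{\mathrm{op}}\le CL\delta,
\]
which gives the second claim.

Keep $U$ fixed, and set $\varphi(s)=\E\,U(g_{\theta'+s(\theta-\theta')}(\xi))$. Then $\varphi'(1)=-F(\theta)\cdot(\theta-\theta')$ and $|\varphi''|\le CL^3\delta^3$. Theorem~\ref{thm:monotone} gives
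\[
 \varphi(1)-\varphi(0)=\int U\dd(\mu_\theta-\nu)\ge\frac{\sigma^2\delta^2}{12}.
\]
Hence $\varphi'(1)\ge\sigma^2\delta^2/12-CL^3\delta^3$. This is at least $\sigma^2\delta^2/16$ because $\delta\le c\sigma^2/L^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\tau$ be the first $k$ with $\norm{\theta_k-\theta_*}>r$, so that $\mathcal E=\{\tau=\infty\}$. Write
\[
 \delta_k=\dist(\theta_k,\Theta_*),\qquad q_k=\E[\delta_k^2\one_{\{\tau>k\}}],\qquad t=k+k_0,
\]
and let $\Sigma=CL^2\varepsilon_N$ be the variance bound of Proposition~\ref{prop:variance}. On $\{\tau>k\}$, bound $\delta_{k+1}$ by the distance from $\theta_{k+1}$ to the point of $\Theta_*$ nearest to $\theta_k$. Lemma~\ref{lem:contraction} gives
\[
 q_{k+1}\le\Big(1-\frac{\eta_k\sigma^2}8+C\eta_k^2L^4\Big)q_k+\eta_k^2\Sigma .
\]
The factor in parentheses is at most $1-4/t+C\Lambda^4/t^2$. By the choice of $k_0$, this is at most $1-2/t\le t^2/(t+1)^2$. Thus $(t+1)^2q_{k+1}\le t^2q_k+C\Sigma/\sigma^4$, and summation yields
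\begin{equation}
 q_k\le\frac{k_0^2\Delta_0^2}{t^2}+\frac{C\Sigma}{\sigma^4t}.
 \label{eq:recursion}
\end{equation}
Multiplying by $L^2$ proves \eqref{eq:rate}.

Split the stopped displacement $\theta_{k\wedge\tau}-\theta_0$ into its drift and martingale parts. By Lemma~\ref{lem:contraction} and \eqref{eq:recursion}, the expected total length of the drift is at most
\[
 CL^2\sum_k\eta_k\sqrt{q_k}\le C\Lambda^2\Big(\Delta_0+\frac1{\sigma^2}\sqrt{\frac{\Sigma}{k_0}}\Big).
\]
By Doob's inequality, the expected supremum of the norm of the martingale is at most $2(\Sigma\sum_k\eta_k^2)^{1/2}\le C\sigma^{-2}\sqrt{\Sigma/k_0}$. Markov's inequality for $\sup_k\norm{\theta_{k\wedge\tau}-\theta_*}$ now gives \eqref{eq:exit}. Both parts converge almost surely, so $\theta_k$ converges on $\mathcal E$. Since $q_k\to0$, the limit belongs to $\Theta_*$.
\end{proof}

\subsection{The Global Rate}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
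Fix $\theta,\theta'\in\Theta$, and let $U=\Phi_{\mu_\theta}-\Phi_\nu$, which is $2$-Lipschitz. The function $s\mapsto\int U\dd\mu_{\theta'+s(\theta-\theta')}$ is affine, and its derivative at $s=1$ is $-F(\theta)\cdot(\theta-\theta')$. Theorem~\ref{thm:monotone} therefore gives
\begin{equation}
 -F(\theta)\cdot(\theta-\theta')=\int U\dd(\mu_\theta-\mu_{\theta'})
 \ge\frac1{12}\sfD(\mu_\theta,\nu)^2-2W_1(\mu_{\theta'},\nu).
 \label{eq:affine}
\end{equation}
The rest is the standard stochastic approximation argument~\citep{nemirovski2009}. We have $\E\|\widehat F\|^2\le4L^2$, and projection onto $\Theta$ is nonexpansive. With $\eta=R/(2L\sqrt T)$,
\[
 \E\norm{\theta_{k+1}-\theta'}^2\le\E\norm{\theta_k-\theta'}^2+2\eta\,\E[F(\theta_k)\cdot(\theta_k-\theta')]+4\eta^2L^2 .
\]
Summing over $k<T$ and using \eqref{eq:affine},
\[
 \frac1{12T}\sum_{k<T}\E\,\sfD(\mu_{\theta_k},\nu)^2
 \le\frac{R^2}{2\eta T}+2\eta L^2+2W_1(\mu_{\theta'},\nu)
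 =\frac{2LR}{\sqrt T}+2W_1(\mu_{\theta'},\nu).
\]
The function $\theta\mapsto\sfD(\mu_\theta,\nu)^2$ is convex on $\Theta$. Apply Jensen's inequality and take the infimum over $\theta'$.
\end{proof}

\end{document}
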